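\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\dl}{\underline{d}}
\newcommand{\bl}{\underline{\beta}}
\allowdisplaybreaks

\title{\LARGE \bf Communication-Free Bearing-Only Circumnavigation of an Arbitrary Speed-Bounded Target with Vanishing Error by Synchronized Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the localization and circumnavigation of a planar target that moves arbitrarily at speed at most $v$. Each of $n\geq2$ single-integrator agents has speed limit $U$, has no communication channel, and measures only the bearings of the target and of one neighbor in its own frame. We assume exact bearings, synchronized timers, and cyclically ordered initial positions with known lower bounds on the target distances and angular separations. For any radius $d^*$, positive angular spacings, and angular rate $\omega>0$ with $U>v+\omega d^*$, we give a collision-free sampled algorithm whose localization, radial and spacing errors tend to zero. After a finite transient they decay at any prescribed rate, provided that the sampling periods shrink accordingly. No algorithm solves the task if $U<v+\omega d^*$, and no deterministic single agent does if $v>0$. With a fixed period and $n\geq3$, the algorithm tolerates small bearing and timing errors.
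\end{abstract}

\section{INTRODUCTION}

In bearing-only target localization and circumnavigation (BoTLC), agents have to orbit a target whose direction they can see but whose range they cannot measure. The usual solution recovers the range from an agent's own motion around the target. This gives exponential convergence for a stationary target and a bounded error for a slowly moving one \cite{deghat2014}. The error can be removed if the target has constant velocity \cite{sui2026unbiased}. The recent single-agent designs \cite{sui2026brf,sui2026integral} assume a stationary target and leave moving targets to future work.

Teams can also combine their viewpoints. For a target with bounded unknown velocity, the algorithms in \cite{boccia2017,dou2020} use data shared between neighbors and reach a neighborhood of the desired formation. Exact convergence is obtained in \cite{dou2020} when one agent knows the target's velocity. The design in \cite{liu2026} uses communication together with inter-agent ranging.

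Sui and Deghat \cite{sui2024} showed that a team can do without communication. Each of their agents sees the target and one neighbor, and the local frames need not be aligned. Their main results \cite[Theorems~4.1--4.3]{sui2024} give exponential convergence of the estimates and radii, and asymptotic convergence of the angular separations. The target is stationary, the initial estimates must be sufficiently accurate, and inter-agent collisions are excluded by assumption. Later communication-free designs provide collision-free finite-time convergence \cite{sui2024jfi} and fixed-time convergence \cite{jiang2026}. We have not consulted the full texts of these last two papers, but we know of no communication-free result with vanishing errors for a target constrained only by a speed bound.

Such a target can make its range unobservable to any one speed-limited agent. The bearing between two agents, however, is determined by the agents' positions alone. We show that if two agents fly briefly along their tangents to circles about the target, three readings of their mutual bearing reveal their distance and the direction in which each one saw the target. Unless the three are collinear, the target can then be triangulated without any model of its motion.

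\textit{Contributions.} We keep the sensing model of \cite{sui2024}. We add synchronized timers and known lower bounds for the cyclically ordered initial configuration, and we need no initial estimate. First, with exact bearings and $U>v+\omega d^*$, we extend all three convergence statements of \cite{sui2024} to every target of speed at most $v$. Shrinking sampling periods give any prescribed decay rate after an explicit transient, and collision avoidance is proved with explicit clearances. Second, we prove that the speed threshold cannot be lowered and that a single deterministic agent cannot solve the problem when $v>0$. Third, for $n\geq3$ and a small fixed period $h$, the radial error bound can be tuned arbitrarily close in ratio to $vh$, which is a lower bound even with communication and exact samples of the target's position. In this case we also prove robustness to small bearing and timing errors.

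Several ingredients have earlier origins. That bearings determine a uniform relative motion up to scale, and the resulting scale ambiguity, are classical in target motion analysis; see \cite{nardone1981}. Our spacing rule adapts Newell's car-following model \cite{newell2002}, and order preservation is used for circle formation in \cite{wang2013}. Robots that learn from one another's movements are studied in \cite{dieudonne2009}, and our treatment of collinear configurations uses that idea.

Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:alg} describes the algorithm. The proofs are in Section~\ref{sec:proofs}, followed by an example in Section~\ref{sec:example} and conclusions in Section~\ref{sec:concl}.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\label{sec:prelim}

\subsection{Background and Notations}

The agents $i\in\mathcal V=\{1,\dots,n\}$, $n\geq2$, form a directed ring. Throughout, $j$ denotes the neighbor $i+1$ of agent $i$, with indices taken modulo $n$. The agents and the target satisfy
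\begin{gather}
\dot{\bm p}_i=\bm u_i,\qquad \|\bm u_i\|\leq U,\label{eq:agent}\\
\|\bm x(t)-\bm x(s)\|\leq v|t-s|,\qquad s,t\geq0,\label{eq:target}
\end{gather}
where $\bm p_i,\bm x\in\mathbb R^2$ and $v\geq0$. Our bounds hold for every trajectory satisfying \eqref{eq:target}, so they also cover a target that reacts to the agents.

Let $\bm J$ be the counterclockwise rotation by $\pi/2$, and write $\bm a\times\bm b=(\bm J\bm a)^\top\bm b$, so that $\bm a\times\bm J\bm b=\bm a^\top\bm b$. Put $\bm e(\theta)=[\cos\theta,\sin\theta]^\top$ and $[s]_+=\max\{s,0\}$. With $d_i=\|\bm x-\bm p_i\|$, the bearings are
\[
\bm\varphi_{iT}=\frac{\bm x-\bm p_i}{d_i},\qquad
\bm\varphi_{ij}=\frac{\bm p_j-\bm p_i}{\|\bm p_j-\bm p_i\|},
\]
and $\bar{\bm\varphi}_{iT}=-\bm J\bm\varphi_{iT}$ is the counterclockwise tangent direction. The separation $\beta_{ij}\in[0,2\pi)$ is the counterclockwise angle from $\bm p_i-\bm x$ to $\bm p_j-\bm x$.

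For a tuple $\bm w=(\bm w_1,\dots,\bm w_n)$ of nonzero vectors, let $R_i=\|\bm w_i\|$ and let $B_i\in[0,2\pi)$ be the counterclockwise angle from $\bm w_i$ to $\bm w_j$. We call $\bm w$ \emph{ordered} if all $B_i>0$ and $\sum_iB_i=2\pi$.

\subsection{A Useful Lemma}

\begin{lemma}\label{lem:angle}
Let $\alpha\in[0,\pi]$ be the angle between nonzero vectors $\bm y$ and $\bm z$. Then $\|\bm y-\bm z\|\geq2\sqrt{\|\bm y\|\|\bm z\|}\sin(\alpha/2)$. If $\|\bm y-\bm z\|<\|\bm z\|$, then $\alpha\leq\frac\pi2\|\bm y-\bm z\|/\|\bm z\|$.
\end{lemma}

\begin{proof}
The first claim follows from the law of cosines. For the second, $\alpha\leq\arcsin(\|\bm y-\bm z\|/\|\bm z\|)$, and $\arcsin s\leq\pi s/2$ on $[0,1]$.
\end{proof}

\subsection{Problem Statements and Assumptions}

Fix a radius $d^*>0$, a rate $\omega>0$, and separations $\beta_{ij}^*>0$ with $\sum_i\beta_{ij}^*=2\pi$. Both problems below are to be solved for every target satisfying \eqref{eq:target}.

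\begin{problem}[Localization]\label{prob:loc}
Construct estimates $\hat{\bm x}_i$ such that $\tilde{\bm x}_i(t):=\hat{\bm x}_i(t)-\bm x(t)\to\bm0$ for all $i\in\mathcal V$.
\end{problem}

\begin{problem}[Circumnavigation and Formation]\label{prob:circ}
Find inputs satisfying \eqref{eq:agent} such that no collision occurs and
\begin{equation}\label{eq:goal}
\tilde{\bm p}_i(t):=\bm p_i(t)-\bm x(t)-d^*\bm e(\omega t+\theta_i^\circ)\to\bm0
\end{equation}
for some constants with $\theta_j^\circ-\theta_i^\circ\equiv\beta_{ij}^*\pmod{2\pi}$.
\end{problem}

Condition \eqref{eq:goal} implies that the errors $\delta_i=d_i-d^*$ and $\tilde b_i=\beta_{ij}-\beta_{ij}^*$ studied in \cite{sui2024} tend to zero.

\begin{assumption}[Sensing, No Communication]\label{as:sense}
Agent $i$ has a fixed right-handed frame, unrelated to the other frames, in which it knows its own position and measures $\bm\varphi_{iT}$ and $\bm\varphi_{ij}$. It receives no other data. The measurements are exact, except in Theorem~\ref{thm:robust}.
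\end{assumption}

\begin{assumption}[Initial Positions]\label{as:init}
The tuple $(\bm p_i(0)-\bm x(0))_i$ is ordered. There are constants $\dl,\bl>0$ such that $d_i(0),d^*\geq\dl$ and $\beta_{ij}(0),\beta_{ij}^*\geq\bl$ for all $i$.
\end{assumption}

\begin{assumption}[A Priori Knowledge]\label{as:know}
Agent $i$ knows $d^*$, $\beta_{ij}^*$, $\omega$, $U$, the parity of $i$, and common design parameters chosen from $v$, $\dl$ and $\bl$. It has a timer that starts at $t=0$. It does not know $n$.
\end{assumption}

The cyclic order is also used in \cite{sui2024}, through the identity $\sum_i\beta_{ij}=2\pi$. Note that $\bl\leq\pi$. The parity of $i$ serves only to break a tie when $n=2$.

\section{PROPOSED ALGORITHM}
\label{sec:alg}

Suppose that $U>v+\omega d^*$. Choose $\mu$ and positive periods $h_0,h_1,\dots$ such that
\begin{gather}
0<\mu\leq\frac{U-v-\omega d^*}{20U},\label{eq:mu}\\
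h_{k+1}\leq h_k\leq(1+\mu)h_{k+1},\qquad\textstyle\sum_kh_k=\infty,\label{eq:periods}\\
\varepsilon:=Uh_0/\dl\leq\bl/32.\label{eq:eps}
\end{gather}
Put $t_0=0$, $t_{k+1}=t_k+h_k$ and $\gamma=\bl/8$. Round $k$ is the interval $[t_k,t_{k+1}]$, and within it we write $\tau=\mu h_k$ and $\ell=U\tau$. In each round, agent $i$ computes a target position $\bm c_k$ in Steps 1--3 and moves to a new waypoint in Step~4. We omit the agent index from $\bm c_k$ because all agents will obtain the same point.

\textit{Step 1 (tangent run, $[t_k,t_k+2\tau]$).} The agent reads $\bm a_i=\bar{\bm\varphi}_{iT}(t_k)$, applies the constant input $U\bm a_i$, and reads $\bm g_m=\bm\varphi_{ij}(t_k+m\tau)$ for $m=0,1,2$. It computes
\begin{equation}\label{eq:recon}
\begin{gathered}
\bm q=\frac{\bm g_0\times\bm g_2}{2\,\bm g_1\times\bm g_2}\,\bm g_1-\bm g_0,\\
L=-\frac{2\ell\,\bm a_i^\top\bm q}{\|\bm q\|^2},\qquad
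\hat{\bm a}_j=\bm a_i+\frac L\ell\,\bm q,
\end{gathered}
\end{equation}
and the counterclockwise angle $\hat\beta$ from $\bm a_i$ to $\hat{\bm a}_j$. It stores $\hat{\bm p}_j=\bm p_i(t_k)+L\bm g_0$.

\textit{Step 2 (triangulation, $[t_k+2\tau,t_k+3\tau]$).} If $|\hat\beta-\pi|>\gamma$, the agent sets
\begin{equation}\label{eq:tri}
\hat d_i=\frac{L\,\hat{\bm a}_j^\top\bm g_0}{\sin\hat\beta},\qquad
\bm c_k=\bm p_i(t_k)+\hat d_i\bm J\bm a_i,
\end{equation}
and continues along $\bm a_i$ at speed $U\hat d_i/(\hat d_i+d^*)$. Otherwise it \emph{waits}: it stays at rest, reads $\bm g_3=\bm\varphi_{ij}(t_k+3\tau)$, and computes
\begin{equation}\label{eq:lambda}
\lambda=-\frac{L(\bm g_0+2\bm q)\times\bm g_3}{\ell\,\hat{\bm a}_j\times\bm g_3}.
\end{equation}
If $\lambda>0$, it sets
\begin{equation}\label{eq:relay}
\bm c_k=\hat{\bm p}_j+\frac{\lambda d^*}{1-\lambda}\bm J\hat{\bm a}_j.
\end{equation}

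\textit{Step 3 (sidestep, $[t_k+3\tau,t_k+6\tau]$).} An agent that has $\bm c_k$ stays at rest. Any other agent reads $\bm\varphi_{iT}(t_k+3\tau)$ and selects the unit vector $\bm\nu\perp\bm g_3$ with $\bm\nu^\top\bm\varphi_{iT}<0$. If $\bm\varphi_{iT}$ is parallel to $\bm g_3$, it takes $\bm\nu=(-1)^i\bm J\bm g_3$. It applies $U\bm\nu$ for time $\tau$. It then repeats the tangent run from $t_k+4\tau$ and obtains $\bm c_k$ from \eqref{eq:recon} and \eqref{eq:tri}, with $t_k+4\tau$ in place of $t_k$, whatever the new value of $\hat\beta$. The stored point $\hat{\bm p}_j$ is kept.

\textit{Step 4 (formation, $[t_k+6\tau,t_{k+1}]$).} With $\bm c_{-1}:=\bm c_0$, the agent forms the offsets
\begin{equation}\label{eq:offsets}
\bm w_i(k)=\bm p_i(t_k)-\bm c_{k-1},\quad
\bm w_j(k)=\hat{\bm p}_j-\bm c_{k-1}.
\end{equation}
From the corresponding $R_i$ and $B_i$ it computes
\begin{equation}\label{eq:plan}
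\begin{aligned}
\rho_i&=\min\{|R_i-d^*|,\ \omega d^*h_k\},\\
\sigma_i&=\min\{\omega h_k-\rho_i/d^*,\ [B_i-\beta_{ij}^*+\omega h_k]_+\}.
\end{aligned}
\end{equation}
It obtains $\bm w_i^+$ from $\bm w_i(k)$ by changing the length by $\rho_i$ toward $d^*$ and rotating counterclockwise by $\sigma_i$. It then moves at constant velocity so that
\begin{equation}\label{eq:waypoint}
\bm p_i(t_{k+1})=\bm c_k+\bm w_i^+.
\end{equation}
The estimate $\hat{\bm x}_i(t)$ is updated to $\bm c_k$ at time $t_k+6\tau$ and held until the next update.

The offsets \eqref{eq:offsets} refer to the \emph{previous} target position. As a result, their evolution will be independent of the target's motion.

\begin{remark}
``Communication-free'' refers to the information structure in Assumption~\ref{as:sense}: each input is a causal function of the agent's own two bearings. The agents do draw inferences from their neighbors' motion. In particular, the range-dependent speed in Step~2 is a movement signal in the sense of \cite{dieudonne2009}. It is used only by an agent whose separation is within $\gamma$ of $\pi$.
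\end{remark}

\section{STABILITY PROOFS}
\label{sec:proofs}

Unless stated otherwise, Assumptions~\ref{as:sense}--\ref{as:know} and conditions \eqref{eq:mu}--\eqref{eq:eps} are in force. The algorithm commutes with rotations and translations, so we may work in one global frame. We begin with four lemmas.

\begin{lemma}\label{lem:recon}
Suppose that agents $i$ and $j$ begin a tangent run at the same time $s$, with $d_i(s),d_j(s)>0$ and $\beta:=\beta_{ij}(s)\in(0,2\pi)$. Then \eqref{eq:recon} is well defined, and
\[
L\bm g_0=\bm p_j(s)-\bm p_i(s),\quad\hat{\bm a}_j=\bm a_j,\quad\hat\beta=\beta.
\]
If $\beta\neq\pi$, then \eqref{eq:tri} gives $\hat d_i=d_i(s)$ and $\bm c_k=\bm x(s)$.
\end{lemma}

\begin{proof}
Evaluate $d_i,d_j$ at $s$ and let $\bm e_i=-\bm\varphi_{iT}(s)$, so that $\bm a_i=\bm J\bm e_i$. The relative position at time $s+m\tau$ is $\bm D_m=\bm D_0+m\bm W$, where
\[
\bm D_0=d_j\bm e_j-d_i\bm e_i,\qquad\bm W=\ell\bm J(\bm e_j-\bm e_i).
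\]
For every $m$,
\begin{align*}
\bm D_m\times\bm W&=\ell\,\bm D_0^\top(\bm e_j-\bm e_i)\\
&=\ell(d_i+d_j)(1-\cos\beta)=:A>0.
\end{align*}
Hence $\bm D_m\neq\bm0$, $\bm D_1\times\bm D_2=A$ and $\bm D_0\times\bm D_2=2A$. The coefficient of $\bm g_1$ in \eqref{eq:recon} is therefore $\|\bm D_1\|/\|\bm D_0\|$, and $\bm q=\bm W/\|\bm D_0\|\neq\bm0$.

Both $\bm a_i$ and $\bm a_j=\bm a_i+\|\bm D_0\|\bm q/\ell$ are unit vectors, so
\[
2\bm a_i^\top\bm q+\|\bm D_0\|\|\bm q\|^2/\ell=0.
\]
Thus $L=\|\bm D_0\|$, $\hat{\bm a}_j=\bm a_j$ and $\hat\beta=\beta$. Finally, $\bm a_j^\top\bm D_0=d_i\sin\beta$ and $\bm J\bm a_i=\bm\varphi_{iT}(s)$, which proves the last claim.
\end{proof}

We call the configuration \emph{safe} at time $t$ if, for all $i$,
\begin{equation}\label{eq:safe}
d_i(t)>\dl/2,\quad\beta_{ij}(t)>\bl/2,\quad\textstyle\sum_l\beta_{l,l+1}(t)=2\pi.
\end{equation}

\begin{lemma}\label{lem:loc}
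If the configuration is safe at $t_k$, then Steps 1--3 of round $k$ are well defined and use speeds at most $U$. Every agent obtains $\hat{\bm p}_j=\bm p_j(t_k)$, and all obtain the same point $\bm c_k=\bm x(s_k)$, where $s_k\in\{t_k,t_k+4\tau\}$. If $n\geq3$, then $s_k=t_k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:recon} covers Step~1 and every agent that does not wait. The speed bound holds by construction.

Suppose that agent $i$ waits, and use the notation of the preceding proof with $s=t_k$. At $t_k+3\tau$ its neighbor has relative position $\bm D_3'=\bm D_2+\lambda'\ell\bm a_j$. Here $\lambda'=0$ if $j$ waits, and $\lambda'=d_j/(d_j+d^*)$ otherwise. We have $\cos\beta<0$, and $\ell\leq\mu\varepsilon\dl<\dl/200$. Hence
\begin{equation}\label{eq:den}
\bm D_3'\times\bm a_j=\bm D_2^\top\bm e_j=d_j-d_i\cos\beta-2\ell\sin\beta>\dl/4.
\end{equation}
So $\bm g_3$ is defined and $\bm a_j\times\bm g_3\neq0$. The identity $\bm D_3'\times\bm g_3=0$ now gives $\lambda=\lambda'$. If $j$ does not wait, \eqref{eq:relay} returns $\bm p_j(t_k)+d_j\bm\varphi_{jT}(t_k)=\bm x(t_k)$.

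Let $n\geq3$. If $i$ and $j$ both waited, the other separations would sum to at most $2\gamma=\bl/4$, contrary to \eqref{eq:safe}. All agents therefore obtain $\bm x(t_k)$.

Let $n=2$. Since $\beta_{12}+\beta_{21}=2\pi$, either neither agent waits or both do. In the latter case both find $\lambda=0$ and sidestep. Their target bearings at $t_k+3\tau$ exist, because their distances to the target exceed $\dl/2-6\ell>0$. Their vectors $\bm g_3$ are opposite, so they select the same $\bm\nu$, also in the case of a tie. The sidestep leaves $\bm p_2-\bm p_1$ nonzero and orthogonal to $\bm\nu$, whereas at time $t_k+4\tau$,
\[
\bm\nu^\top(\bm x-\bm p_i)\leq(v-U)\tau<0.
\]
The target is then off the line through the agents. By Lemma~\ref{lem:recon}, both obtain $\bm x(t_k+4\tau)$.
\end{proof}

The next lemma concerns the update rule \eqref{eq:plan} by itself.

\begin{lemma}\label{lem:plan}
Let $\bm w(0)$ be ordered, let $\omega h_0<\min_i\beta_{ij}^*$, and define $\bm w_i(k+1)=\bm w_i^+$ by \eqref{eq:plan}. Put $\Delta=\max_i|R_i(0)-d^*|$. Then:

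(a) every $\bm w(k)$ is ordered, $R_i(k)\geq\min\{R_i(0),d^*\}$, and $B_i(k)\geq\min\{B_i(0),\beta_{ij}^*-\omega h_0\}$;

(b) $\|\bm w_i(k+1)-\bm w_i(k)\|\leq\omega d^*h_k$;

(c) there are constants $\theta_i^\circ$ as in Problem~\ref{prob:circ} such that $\bm w_i(k)=d^*\bm e(\omega t_k+\theta_i^\circ)$ whenever
\[
t_k\geq\Delta/(\omega d^*)+2\pi/\omega+nh_0.
\]
\end{lemma}

\begin{proof}
(a) The length $R_i$ moves toward $d^*$ without overshooting. Since $\sigma_j\geq0$,
\[
B_i+\sigma_j-\sigma_i\geq\min\{B_i,\beta_{ij}^*-\omega h_k\}>0.
\]
The left-hand sides sum to $2\pi$, so they are the new angles $B_i(k+1)$. The claim follows by induction.

(b) If $\sigma_i=0$, the displacement is $\rho_i$. If $\sigma_i>0$, then $\rho_i<\omega d^*h_k$, so the new length is $d^*$. The displacement is then at most $\rho_i+d^*\sigma_i\leq\omega d^*h_k$.

(c) We have $|R_i(k)-d^*|=[|R_i(0)-d^*|-\omega d^*t_k]_+$. All lengths therefore equal $d^*$ from some index $k_1$ on, with $t_{k_1}\leq\Delta/(\omega d^*)+h_0$. Choose real polar angles $\Theta_i(k)$ of $\bm w_i(k)$ with $\Theta_{i+1}-\Theta_i=B_i$ for $i<n$ and $\Theta_i(k+1)=\Theta_i(k)+\sigma_i$. Define
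\[
\chi_i(k)=\Theta_i(k)-\omega t_k-\textstyle\sum_{l<i}\beta_{l,l+1}^*.
\]
Then $\chi_j-\chi_i=B_i-\beta_{ij}^*$ for all $i$, including $i=n$. Put $f_i(k)=\chi_i(k)-\min_l\chi_l(k_1)$. For $k\geq k_1$, rule \eqref{eq:plan} reads
\begin{equation}\label{eq:f}
f_i(k+1)=\min\bigl\{f_i(k),\max\{f_j(k),f_i(k)-\omega h_k\}\bigr\}.
\end{equation}
Thus all $f_i$ remain nonnegative, and an agent $i_0$ with $f_{i_0}(k_1)=0$ keeps the value zero. Also $f_i(k_1)<2\pi$, because it is the difference of a partial sum of the $B_l$ and the corresponding partial sum of the $\beta_{l,l+1}^*$.

Let $\kappa_i\in\{0,\dots,n-1\}$ be the number of ring edges from $i$ forward to $i_0$, and let $F_k=2\pi-\omega(t_k-t_{k_1})$. We claim that
\begin{equation}\label{eq:fbound}
f_i(k)\leq[F_k+\kappa_i\omega h_0]_+,\qquad k\geq k_1.
\end{equation}
This holds for $k=k_1$, and always for $i=i_0$. Assume it at $k$ and let $i\neq i_0$. Then $\kappa_j=\kappa_i-1$ and $F_{k+1}=F_k-\omega h_k\geq F_k-\omega h_0$. Hence both $f_j(k)$ and $f_i(k)-\omega h_k$ are at most $[F_{k+1}+\kappa_i\omega h_0]_+$, and \eqref{eq:f} completes the induction.

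By \eqref{eq:fbound}, all $f_i(k)$ vanish once $t_k\geq t_{k_1}+2\pi/\omega+(n-1)h_0$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:loop}
Every round is well defined, $\|\bm u_i\|\leq U$, and the configuration is safe for all $t\geq0$. The offsets $\bm w_i(k)=\bm p_i(t_k)-\bm c_{k-1}$ satisfy the hypotheses and the recursion of Lemma~\ref{lem:plan}.
\end{lemma}

\begin{proof}
Note that $\varepsilon\leq\pi/32<0.1$ and $\omega h_0\leq Uh_0/d^*\leq\varepsilon$. Call an ordered tuple \emph{admissible} if
\[
R_i\geq(1-\varepsilon)\dl,\qquad B_i\geq\bl-4\varepsilon\qquad(i\in\mathcal V).
\]
Suppose that $\bm w$ is admissible and
\begin{equation}\label{eq:close}
\|\bm p_i(t)-\bm x(t)-\bm w_i\|\leq3\varepsilon\dl=3Uh_0\quad(i\in\mathcal V).
\end{equation}
Then $d_i(t)\geq(1-4\varepsilon)\dl>\dl/2$. By Lemma~\ref{lem:angle}, the direction of $\bm p_i(t)-\bm x(t)$ differs from that of $\bm w_i$ by at most $3\pi\varepsilon/(2-2\varepsilon)<6\varepsilon$. The perturbed angles thus exceed $\bl-16\varepsilon\geq\bl/2$ and still sum to $2\pi$. So \eqref{eq:close} implies safety at $t$.

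The initial configuration is safe, and Lemma~\ref{lem:loc} gives $\|\bm c_0-\bm x(0)\|\leq vh_0\leq\varepsilon\dl$. By Lemma~\ref{lem:angle}, replacing $\bm x(0)$ with $\bm c_0$ changes each direction by at most $2\varepsilon$. Hence $\bm w(0)$ is admissible.

Assume now that the rounds before $k$ have the stated properties, that $\bm w(k)$ is admissible, and that the configuration is safe at $t_k$. By Lemma~\ref{lem:loc}, every agent evaluates \eqref{eq:offsets} exactly and uses the same $\bm c_k$. Thus \eqref{eq:waypoint} gives $\bm w_i(k+1)=\bm w_i^+$, and $\bm w(k+1)$ is admissible by Lemma~\ref{lem:plan}(a).

For $k\geq1$, \eqref{eq:periods} gives $\|\bm c_k-\bm c_{k-1}\|\leq v(h_{k-1}+4\tau)\leq v(1+5\mu)h_k$. For $k=0$ this difference is zero. By Lemma~\ref{lem:plan}(b) and \eqref{eq:mu}, the distance to be covered in Step~4 is at most
\begin{equation}\label{eq:budget}
\bigl(v(1+5\mu)+\omega d^*+6\mu U\bigr)h_k\leq(1-9\mu)Uh_k.
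\end{equation}
The time available is $(1-6\mu)h_k$, so the speed is below $U$.

Finally, throughout round $k$ we have $\|\bm p_i(t)-\bm p_i(t_k)\|\leq Uh_0$ and $\|\bm c_{k-1}-\bm x(t)\|\leq2vh_0$. Hence \eqref{eq:close} holds with $\bm w=\bm w(k)$. The configuration is safe on $[t_k,t_{k+1}]$, which completes the induction.
\end{proof}

We can now prove the main results. Define
\begin{gather}
T=\frac{\max_i|\delta_i(0)|+Uh_0}{\omega d^*}+\frac{2\pi}\omega+(n+1)h_0,\label{eq:T}\\
E_k=\Bigl(v+16\mu U+\frac{\omega^2d^*h_k}8\Bigr)h_k.\label{eq:E}
\end{gather}
Since $\omega h_k<8$, condition \eqref{eq:mu} gives $E_k\leq Uh_k$.

\begin{theorem}\label{thm:bounds}
Let Assumptions~\ref{as:sense}--\ref{as:know} and \eqref{eq:mu}--\eqref{eq:eps} hold. For every target satisfying \eqref{eq:target}, the algorithm respects the speed limit, preserves the cyclic order, and ensures
\begin{equation}\label{eq:clear}
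d_i(t)\geq\dl/2,\qquad\|\bm p_i(t)-\bm p_l(t)\|\geq\dl\sin(\bl/4)
\end{equation}
for all $t\geq0$ and all $i\neq l$. Moreover, there are constants $\theta_i^\circ$ as in Problem~\ref{prob:circ} such that, for $t\in[t_k,t_{k+1}]$ with $t\geq T$,
\begin{equation}\label{eq:errors}
\|\tilde{\bm x}_i(t)\|,\ \|\tilde{\bm p}_i(t)\|,\ |\delta_i(t)|,\ \frac{d^*}\pi|\tilde b_i(t)|\ \leq\ E_k.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loop} the configuration is always safe. Any two agents therefore subtend an angle of at least $\bl/2$ at the target, and Lemma~\ref{lem:angle} gives \eqref{eq:clear}.

Let $t=t_k+\xi h_k\geq T$ with $\xi\in[0,1]$, and put $\bm r_i(t)=d^*\bm e(\omega t+\theta_i^\circ)$. We have $\Delta\leq\max_i|\delta_i(0)|+Uh_0$ and $t_k\geq T-h_0$. Lemma~\ref{lem:plan}(c) therefore gives
\[
\bm p_i(t_k)=\bm c_{k-1}+\bm r_i(t_k),\quad
\bm p_i(t_{k+1})=\bm c_k+\bm r_i(t_{k+1}).
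\]
Let $\bar{\bm p}_i$, $\bar{\bm r}_i$ be the affine interpolants of $\bm p_i$, $\bm r_i$ on round $k$, and let $\bar{\bm c}=(1-\xi)\bm c_{k-1}+\xi\bm c_k$. Then $\bar{\bm p}_i=\bar{\bm c}+\bar{\bm r}_i$, so
\[
\tilde{\bm p}_i=(\bm p_i-\bar{\bm p}_i)+(\bar{\bm r}_i-\bm r_i)+(\bar{\bm c}-\bm x).
\]
The first term vanishes at both ends of the round, is $2U$-Lipschitz, and is affine during Step~4. Its norm is thus at most $12\mu Uh_k$. The second has norm at most $\omega^2d^*h_k^2/8$, because $\|\ddot{\bm r}_i\|=\omega^2d^*$. For the third, Lemma~\ref{lem:loc} and \eqref{eq:periods} give
\begin{align*}
\|\bm c_{k-1}-\bm x(t)\|&\leq v(\xi+1+\mu)h_k,\\
\|\bm c_k-\bm x(t)\|&\leq v(\xi+4\mu)h_k.
\end{align*}
Combining these with weights $1-\xi$ and $\xi$ yields $\|\bar{\bm c}-\bm x\|\leq v(1+4\mu)h_k$. Altogether, $|\delta_i|\leq\|\tilde{\bm p}_i\|\leq E_k$.

The estimate is $\bm c_{k-1}$ for $\xi<6\mu$ and $\bm c_k$ afterwards. The same two inequalities give $\|\tilde{\bm x}_i\|\leq v(1+7\mu)h_k\leq E_k$.

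Lastly, by Lemma~\ref{lem:angle}, the direction of $\bm p_i-\bm x$ differs from that of $\bm r_i$ by at most $\pi E_k/(2d^*)$. Since $\pi E_k/d^*\leq\pi\varepsilon<\bl$, no separation wraps around $0$ or $2\pi$. Hence $|\tilde b_i|\leq\pi E_k/d^*$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:sense}--\ref{as:know} hold and let $U>v+\omega d^*$. For every nonincreasing function $\zeta:[0,\infty)\to(0,\infty)$, the parameters can be chosen so that the four errors in \eqref{eq:errors} are at most $\zeta(t)$ for all $t\geq T$ and all targets satisfying \eqref{eq:target}. In particular, Problems~\ref{prob:loc} and~\ref{prob:circ} are solved with any prescribed exponential rate. Every bounded time interval contains finitely many rounds.
\end{theorem}

\begin{proof}
Choose $\mu$ by \eqref{eq:mu} and define
\begin{align*}
G(s)&=\min\{\dl\,\bl/(32U),\ \zeta(s)/(2U)\},\\
H(t)&=\inf_{s\geq0}\Bigl\{G(s)+\frac\mu{1+\mu}|t-s|\Bigr\}.
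\end{align*}
The function $H$ is nonincreasing and $\frac\mu{1+\mu}$-Lipschitz, and
\[
0<\min\{G(t+1),\mu/(1+\mu)\}\leq H(t)\leq G(t).
\]
Set $h_k=H(t_k)$. Then \eqref{eq:eps} holds, and $0\leq h_k-h_{k+1}\leq\frac\mu{1+\mu}h_k$. Since $H$ is bounded away from zero on bounded intervals, $t_k\to\infty$. Thus \eqref{eq:periods} holds. For $t\in[t_k,t_{k+1}]$,
\[
E_k\leq Uh_k\leq2Uh_{k+1}\leq2UH(t)\leq\zeta(t),
\]
and Theorem~\ref{thm:bounds} applies.
\end{proof}

\begin{remark}[Stationary target]
When $v=0$, convergence does not require $\dl$ or $\bl$. Take $\gamma=0$, replace \eqref{eq:eps} with $\omega h_0<\min_i\beta_{ij}^*$, and start from any ordered configuration. The configuration at $t_k$ is then $\bm w(k)$ itself, which is ordered by Lemma~\ref{lem:plan}(a). This suffices for Lemma~\ref{lem:loc}: a waiting agent has $\beta=\pi$, the expression in \eqref{eq:den} equals $d_i+d_j>0$, two consecutive waiting agents force $n=2$, and a tangent run cannot reach the target. The proofs of \eqref{eq:budget} and of $\|\tilde{\bm p}_i\|\leq E_k$ are unchanged. Localization is exact from time $6\mu h_0$ on, and \eqref{eq:goal} holds if $h_k\to0$. Collision avoidance is not claimed for this variant.
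\end{remark}

The next theorem gives limits that hold beyond our algorithm. It does not assume \eqref{eq:mu}--\eqref{eq:eps}.

\begin{theorem}\label{thm:sharp}
Let the agents obey \eqref{eq:agent}.

(a) Let the target have velocity $v\bm e(0)$. If $d_i\to d^*$ and the polar angle of $\bm p_i-\bm x$ tends to infinity, then $U>v$. If \eqref{eq:goal} holds, then $U\geq v+\omega d^*$.

(b) If $v>0$, no deterministic causal controller for a single agent, using its position and the target bearing, achieves $d_1\to d^*$ for all targets satisfying \eqref{eq:target} and $d_1(0)\geq\dl$.

(c) Suppose that the target is observed only at the times $kh$, where $vh\leq d^*$. For every deterministic causal controller, even one with communication and exact position measurements, some target satisfying \eqref{eq:target} forces $|\delta_1(kh)|\geq vh$ for all $k\geq1$.
\end{theorem}

\begin{proof}
(a) The function $y=\bm e(0)^\top(\bm p_i-\bm x)$ satisfies $\dot y\leq U-v$. Under the first hypothesis, $\limsup y=d^*$ and $\liminf y=-d^*$, so $y$ is not monotone and $U>v$. Under \eqref{eq:goal}, $y(t)-d^*\cos(\omega t+\theta_i^\circ)\to0$. Consider intervals of length $s$ centered at later and later upward zero crossings of the cosine. In the limit, $2d^*\sin(\omega s/2)\leq(U-v)s$. Divide by $s$ and let $s\to0$.

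(b) Suppose that such a controller exists, and let $\bm p(t)$ be its trajectory for a stationary target $\bm x$. The target $\bm x'(t)=\bm x+\frac vU(\bm x-\bm p(t))$ satisfies \eqref{eq:target}, and $\bm x'-\bm p=(1+\frac vU)(\bm x-\bm p)$. It produces the same bearings and hence the same trajectory. Its distance to the agent tends to $(1+v/U)d^*\neq d^*$, a contradiction.

(c) Construct the target one period at a time. Its trajectory up to $(k-1)h$ determines $\bm p_1(kh)$. Let $D=\|\bm p_1(kh)-\bm x((k-1)h)\|$. If $D\geq d^*$, the target moves straight away from $\bm p_1(kh)$, giving $d_1(kh)=D+vh$. Otherwise it moves toward that point, giving $d_1(kh)=[D-vh]_+\leq d^*-vh$.
\end{proof}

By Theorems~\ref{thm:rate} and~\ref{thm:sharp}(a), under our assumptions the team can circumnavigate every target satisfying \eqref{eq:target} with vanishing error, at some positive angular rate, if and only if $U>v$. For $n\geq3$ and $h_k\equiv h$, our algorithm observes the target only at the times $kh$, and $E_k/h\to v$ as $\mu,h\to0$. By part (c), this leading constant is optimal.

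We finish by showing that, with a fixed period, the bearings and the synchronization need not be exact.

\begin{theorem}\label{thm:robust}
In the setting of Theorem~\ref{thm:bounds}, let $n\geq3$ and $h_k\equiv h$. There are $\eta_0,C>0$, depending only on the parameters and the initial configuration, with the following property. Let $\eta\leq\eta_0$. Suppose that every bearing reading is rotated by an arbitrary angle of magnitude at most $\eta$, and that agent $i$ rests until a time $o_i\in[0,\eta h]$, when its timer starts. Then the speed limit and \eqref{eq:clear} still hold, and for $t\geq T+h$,
\[
\|\tilde{\bm x}_i(t)\|,\ |\delta_i(t)|,\ \frac{d^*}\pi|\tilde b_i(t)|\ \leq\ E_0+C\eta.
\]
\end{theorem}

\begin{proof}
First let all $o_i=0$. Put $\bm w_i(k)=\bm p_i(t_k)-\bm x(t_{k-1})$, with $t_{-1}=0$. Let $\Phi$ be the map defined by \eqref{eq:plan}, which is locally Lipschitz on ordered tuples. Let $\mathcal F$ be the compact set of tuples with $R_i=d^*$ and $B_i=\beta_{ij}^*$. On $\mathcal F$, the map $\Phi$ is the rotation by $\omega h$.

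By Lemma~\ref{lem:plan}, $\mathcal K=\mathcal F\cup\{\Phi^k(\bm w(0)):k\geq0\}$ is a compact invariant set of admissible tuples. Safety is an open condition. Hence $\mathcal K$ has a compact neighborhood $\mathcal K'$ of ordered tuples such that \eqref{eq:close}, even with a slightly larger right-hand side, implies safety for every $\bm w\in\mathcal K'$. All $O(\eta)$ terms below are uniform in $k$ and in the target's motion.

\underline{One round.} Suppose that $\bm w(0),\dots,\bm w(k)\in\mathcal K'$. The configuration at $t_k$ then lies in a fixed compact set of safe configurations, on which the denominators in \eqref{eq:recon} are bounded away from zero. The headings, positions and readings in Step~1 differ by $O(\eta)$ from their exact values, and so do $L$, $\hat{\bm a}_j$ and $\hat\beta$.

For small $\eta$, a triangulating agent therefore has $|\beta_{ij}-\pi|\geq\gamma/2$, so \eqref{eq:tri} has error $O(\eta)$. A waiting agent has $|\beta_{ij}-\pi|\leq3\gamma/2$. Since $3\gamma<\bl/2$, its neighbor does not wait. Inequality \eqref{eq:den} still holds for the exact quantities, so $\lambda=d_j/(d_j+d^*)+O(\eta)$, which is bounded away from $0$ and $1$. Thus every agent obtains $\bm x(t_k)+O(\eta)$, and
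\begin{equation}\label{eq:pert}
\bm w(k+1)=\Phi(\bm w(k))+O(\eta).
\end{equation}
The slack $3\mu Uh$ left by \eqref{eq:budget} absorbs the extra $O(\eta)$ travel, so the speed limit and \eqref{eq:close} hold in round $k$.

\underline{All rounds.} By Lemma~\ref{lem:plan}(c), $\Phi^N(\mathcal K')\subset\mathcal F$ for some $N$. Iterating \eqref{eq:pert} $N$ times gives a constant $C_1$ with the following property. If $\bm w(k)$ is within $r$ of some $\bm z\in\mathcal K$, and $r,\eta$ are small, then the next $N$ iterates lie in $\mathcal K'$, and
\begin{gather*}
\|\bm w(k+m)-\Phi^m(\bm z)\|\leq C_1(r+\eta),\quad0\leq m\leq N,\\
\|\bm w(k+N)-\Phi^N(\bm w(k))\|\leq C_1\eta.
\end{gather*}
Use $\bm z=\bm w(0)$ and $r=0$ for the first block of $N$ rounds. The second inequality allows $\bm z\in\mathcal F$ and $r=C_1\eta$ in every later block. So $\bm w(k)\in\mathcal K'$ for all $k$. Moreover, if $t_k\geq T-h$, then $\bm w(k)$ and $\bm w(k+1)$ are within $O(\eta)$ of a point of $\mathcal F$ and of its rotation by $\omega h$, respectively. The interpolation argument of Theorem~\ref{thm:bounds} now applies with an extra term $O(\eta)$.

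\underline{Timer offsets.} The shifted trajectories $\bm p_i(t+o_i)$ follow a common schedule. When agent $i$ takes a reading at time $t+o_i$, the target is within $U\eta h$ of $\bm x(t)$, and the neighbor is within $U\eta h$ of $\bm p_j(t+o_j)$. The relevant distances are bounded below, so the offsets act on the shifted system as further bearing errors of size $O(\eta)$. The induction above applies to that system. Undoing the shift changes each position by at most $U\eta h$.
\end{proof}

\section{NUMERICAL EXAMPLE}
\label{sec:example}

The following values are evaluated from the formulas above; they are not simulation results. Take the five-agent formation of \cite{sui2024}, which has $d^*=1.2$\,m and smallest separation $\pi/9$. Let the target move arbitrarily with $v=1$\,m/s, and let $U=2$\,m/s and $\omega=0.5$\,rad/s. Suppose that the agents start in cyclic order, at least $\pi/9$ apart and between $1.2$\,m and $4.2$\,m from the target.

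Then $\mu=0.01$ and $h_k\equiv5$\,ms satisfy \eqref{eq:mu}--\eqref{eq:eps}. By Theorem~\ref{thm:bounds}, the agents always stay at least $0.6$\,m from the target and $0.1$\,m from one another. After $17.7$\,s the localization and radial errors are below $6.7$\,mm. The lower bound on the worst-case radial error in Theorem~\ref{thm:sharp}(c) is $5$\,mm. The sensing step is only $\ell=0.1$\,mm, so this choice of parameters demands very accurate bearings.

\section{CONCLUDING REMARKS AND FUTURE WORK}
\label{sec:concl}

With exact bearings, synchronized timers and an ordered start with known margins, two or more agents can localize and circumnavigate any target of speed at most $v$ with vanishing error, without communication or collisions, whenever $U>v+\omega d^*$. The task is impossible if $U<v+\omega d^*$. We have not settled the case of equality.

Vanishing errors are obtained with ever shorter tangent runs, which amplify bearing noise, and Theorem~\ref{thm:robust} covers only fixed periods and $n\geq3$. The best accuracy at a given noise level remains open, as do asynchronous operation, unordered initial positions and vehicles with bounded acceleration.

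\begin{thebibliography}{99}

\bibitem{deghat2014}
M.~Deghat, I.~Shames, B.~D.~O. Anderson, and C.~Yu, ``Localization and circumnavigation of a slowly moving target using bearing measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~59, pp.~2182--2188, 2014.

\bibitem{sui2026unbiased}
D.~Sui, M.~Deghat, Z.~Sun, and M.~Greiff, ``Unbiased bearing-only localization and circumnavigation of a constant velocity target,'' \emph{IEEE Trans. Intell. Veh.}, vol.~11, pp.~643--658, 2026.

\bibitem{sui2026brf}
D.~Sui and M.~Deghat, ``A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation,'' arXiv:2611.11948, 2026.

\bibitem{sui2026integral}
D.~Sui and M.~Deghat, ``Integral compensation for discrete-time bearing-only target localization and circumnavigation,'' arXiv:2611.10762, 2026.

\bibitem{boccia2017}
A.~Boccia, A.~Adaldo, D.~V. Dimarogonas, M.~di~Bernardo, and K.~H. Johansson, ``Tracking a mobile target by multi-robot circumnavigation using bearing measurements,'' in \emph{Proc. 56th IEEE Conf. Decis. Control}, pp.~1076--1081, 2017.

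\bibitem{dou2020}
L.~Dou, C.~Song, X.~Wang, L.~Liu, and G.~Feng, ``Target localization and enclosing control for networked mobile agents with bearing measurements,'' \emph{Automatica}, vol.~118, art.~109022, 2020.

\bibitem{liu2026}
X.~Liu, L.~Li, X.~Zhou, T.~Hu, and Q.~Zhang, ``Cooperative circumnavigation for multiple unmanned surface vehicles without external localization,'' arXiv:2606.04518, 2026.

\bibitem{sui2024}
D.~Sui and M.~Deghat, ``Communication-free bearing-only distributed target localization and circumnavigation by multiple agents,'' in \emph{Proc. Australian \& New Zealand Control Conf.}, pp.~158--163, 2024; arXiv:2312.03201.

\bibitem{sui2024jfi}
D.~Sui and M.~Deghat, ``Collision-free zero-communication finite-time target localization and circumnavigation by multiple agents using bearing-only measurements,'' \emph{J. Franklin Inst.}, vol.~361, art.~106972, 2024.

\bibitem{jiang2026}
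T.~Jiang, K.~Chen, Y.~Di, J.~Cong, and G.~Cui, ``Communication-free fixed-time target localization and circumnavigation using bearing-only measurements,'' \emph{IEEE Internet Things J.}, early access, 2026.

\bibitem{nardone1981}
S.~C. Nardone and V.~J. Aidala, ``Observability criteria for bearings-only target motion analysis,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~17, pp.~162--166, 1981.

\bibitem{newell2002}
G.~F. Newell, ``A simplified car-following theory: a lower order model,'' \emph{Transp. Res. Part B}, vol.~36, pp.~195--205, 2002.

\bibitem{wang2013}
C.~Wang, G.~Xie, and M.~Cao, ``Forming circle formations of anonymous mobile agents with order preservation,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~3248--3254, 2013.

\bibitem{dieudonne2009}
Y.~Dieudonn\'e, S.~Dolev, F.~Petit, and M.~Segal, ``Deaf, dumb, and chatting robots, enabling distributed computation and fault-tolerance among stigmergic robot,'' arXiv:0902.3549, 2009.

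\end{thebibliography}
\end{document}
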